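# With Block-Independent Covariates, the Variances of Adjustment Formulas Are Exactly Quantum Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a causal graph implies about the asymptotic variances of all its adjustment formulas taken together. We study the average effect of a binary exposure with one confounder and with precision covariates that form blocks. The blocks are independent given the confounder, and the model is otherwise nonparametric. We prove that the attainable variance reductions, for either AIPW or efficient estimators, are exactly the statistics of nested projective measurements on an entangled state shared among the blocks. Two blocks of two covariates already give a sharp variance inequality with Tsirelson's constant. Using MIP\* = RE, we then derive limits on formula selection when the graph is part of the input and state spaces are unrestricted. Given consistent confidence intervals for some adjustment sets, the sharp lower bound on the relative variance of another cannot be computed to any nontrivial accuracy. It is also undecidable whether a cost-adjusted ranking of adjustment sets is possible, and whether one allocation of samples among them is always at least as precise as another.

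## 1 Introduction

A causal effect can often be identified by adjusting for any one of many covariate sets. These sets differ in the precision of the resulting estimator and in what they cost to measure. Malek and Chiappa [11] treat each identification formula as the arm of a bandit, and sample until the arm with the lowest cost-adjusted asymptotic variance is found. They turn to data because comparing formulas from the graph, particularly with costs, is an open problem.

Existing graphical criteria give order relations. They certify that one adjustment set is never worse than another, or exhibit a set that is always best [5, 14], possibly among those of minimum cost [18]. With hidden variables, the existence of a best set has been characterized and is coNP-complete to decide [10, 15]. Sequential methods instead estimate the variances from data [4, 11]. Behind both approaches lies the *variance region*: the set of all vectors of variances that the graph allows. It contains everything the graph can tell a bandit algorithm about the values of its arms. For mutually independent covariates it can be read off from the Hoeffding decomposition [6]. We know of no earlier description when several groups of dependent covariates are present.

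We determine this region for the graphs in which the precision covariates form complete blocks that are independent given a confounder. Each block acts as one party in a Bell experiment, each subset of a block as a projection, and the outcome regression as an entangled state. Conversely, every quantum experiment of this form is reproduced exactly by an ordinary distribution that is Markov to the graph. The region is the same for AIPW variances and for semiparametric efficiency bounds.

In these graphs, pairwise comparison is trivial, since adding covariates never hurts. Joint questions about the same plain adjustment sets turn out to be undecidable, because the theorem MIP\* = RE of Ji et al. [8] applies to the region. In particular, no algorithm can make full use of the graph when eliminating arms.

Earlier links between causal graphs and Bell inequalities concern the observed probabilities, which satisfy those inequalities in classical models [13, 22]. Our models are classical too, and it is their variances that violate the inequalities. Representations of quantum correlations by inner products or by Gaussian fields go back to Tsirelson [20] and Khrennikov [9]. Our construction combines two standard tools, Gaussian Hilbert spaces [7] and additive secret sharing [1].

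Section 2 defines the model and the variance region, and Section 3 characterizes the region. Section 4 derives the consequences for formula selection, and Section 5 works through a small example. Complete proofs are in Appendix A.

## 2 Adjustment Formulas as Arms

Let $X\in\{0,1\}$ be an exposure, $Y$ a real outcome, and $C$ a possibly vector-valued confounder. Let $\mathcal V$ be a finite set of further covariates, partitioned into nonempty blocks $\mathcal V_1,\dots,\mathcal V_r$. The target $\tau$ is the average treatment effect of $X$ on $Y$.

**Block Graphs.** In the *block graph*, $C$ is a parent of every other node, $Y$ is a child of every other node, each block is a complete DAG, and there are no further edges. The valid adjustment sets are exactly the sets $\{C\}\cup\mathcal Z$ with $\mathcal Z\subseteq\mathcal V$. We call $\mathcal Z$ an *arm*.

The model $\mathcal M$ consists of the distributions on standard Borel spaces under which $X,\mathcal V_1,\dots,\mathcal V_r$ are mutually independent given $C$. We also require that $\mathbb E[Y^2]<\infty$ and that $e:=p(X=1\mid C)$ is bounded away from 0 and 1.

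**Estimators of $\tau$.** Write $P_{\mathcal Z}h:=\mathbb E[h\mid C,\mathcal Z]$, $\mu_x:=\mathbb E[Y\mid X=x,C,\mathcal V]$ and $\delta:=\mu_1-\mu_0$. Every arm has propensity score $e$, and arm $\mathcal Z$ has outcome regressions $P_{\mathcal Z}\mu_x$. Its augmented inverse probability weighted (AIPW) estimator has influence function

$$
\phi_{\mathcal Z}=\frac{X}{e}(Y-P_{\mathcal Z}\mu_1)-\frac{1-X}{1-e}(Y-P_{\mathcal Z}\mu_0)+P_{\mathcal Z}\delta-\tau \tag{1}
$$

and asymptotic variance $\sigma^2_{\mathcal Z}:=\mathbb E[\phi_{\mathcal Z}^2]$. An estimator that uses the independence of the blocks can do better. We write $\underline\sigma^2_{\mathcal Z}$ for the semiparametric efficiency bound for $\tau$ when only $(C,\mathcal Z,X,Y)$ is recorded.

**Definition 1.** *The variance region of a block graph is the set of vectors $(\sigma^2_{\mathcal Z})_{\mathcal Z\subseteq\mathcal V}$ attained by distributions in $\mathcal M$. The gain of an arm is $g(\mathcal Z):=\sigma^2_\emptyset-\sigma^2_{\mathcal Z}$.*

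The graphical criteria of [14] say here that $g$ is increasing under inclusion.

## 3 The Variance Region

### 3.1 Quantum Gains

Hilbert spaces are complex and separable, and projections are orthogonal.

**Definition 2.** *A monotone family on a block $\mathcal V_l$ is a collection of projections $(E^{(l)}_S)_{S\subseteq\mathcal V_l}$ on a Hilbert space $H_l$, with $E^{(l)}_S\le E^{(l)}_T$ for $S\subseteq T$ and $E^{(l)}_{\mathcal V_l}=I$. A set function $g$ with $g(\emptyset)=0$ is a quantum gain if, for some monotone families and some $\psi\in H_1\otimes\dots\otimes H_r$,*

$$
g(\mathcal Z)=\big\|\big(E^{(1)}_{\mathcal Z\cap\mathcal V_1}\otimes\dots\otimes E^{(r)}_{\mathcal Z\cap\mathcal V_r}\big)\psi\big\|^2\qquad\text{for all }\mathcal Z\subseteq\mathcal V. \tag{2}
$$

For a unit vector $\psi$, this is the probability that $r$ parties sharing the state $\psi$ all obtain the answer "yes" when each tests one projection. Projections within a block need not commute. Rescaling and direct sums show that the quantum gains form a convex cone.

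### 3.2 Characterization

**Theorem 1.** *For any block graph and any real vector $(v_{\mathcal Z})_{\mathcal Z\subseteq\mathcal V}$, the following are equivalent.*

1. *Some $p\in\mathcal M$ has $\sigma^2_{\mathcal Z}=v_{\mathcal Z}$ for all $\mathcal Z$.*
2. *Some $p\in\mathcal M$ has $\underline\sigma^2_{\mathcal Z}=v_{\mathcal Z}$ for all $\mathcal Z$.*
3. *$v_{\mathcal V}\ge0$, and $\mathcal Z\mapsto v_\emptyset-v_{\mathcal Z}$ is a quantum gain.*

*Moreover, every such vector is a limit of variance vectors of strictly positive finite-state distributions in $\mathcal M$ at which $\sigma^2=\underline\sigma^2$.*

*Proof Outline.* Both kinds of gain equal $\mathbb E|P_{\mathcal Z}F|^2$ for a single function $F$ of the covariates. Given $C$, the space of such functions is a tensor product over the blocks, and $P_{\mathcal Z}$ is a tensor product of conditional expectations. This gives Eq. (2).

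For the converse, we attach a Gaussian process to each $H_l$. Its restriction to the range of $E^{(l)}_S$ is secret-shared among the covariates in $S$, so that conditioning on $S$ acts on the process as $E^{(l)}_S$. The outcome is the multilinear form in these processes whose coefficients are $\psi$. □

By Theorem 1, all statements below about attainable variances apply equally to $\sigma^2$ and $\underline\sigma^2$.

### 3.3 Two Blocks

The standard set of bipartite quantum correlations appears when arms are built by adding covariates one at a time.

**Definition 3.** *For $n,m\ge2$, the set $C_{qs}(n,m)$ consists of the tables*
$$q(a,b\mid i,j)=\|(E^i_a\otimes F^j_b)\psi\|^2,\qquad i,j\in[n],\ a,b\in[m],$$
*where $\psi$ is a unit vector, and each $(E^i_a)_{a}$ and each $(F^j_b)_{b}$ is a family of projections summing to $I$. The cumulative table of $q$ is $\bar q(a,b\mid i,j):=\sum_{a'\le a,\,b'\le b}q(a',b'\mid i,j)$.*

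Take blocks $\mathcal A=\{A_{ia}\}$ and $\mathcal B=\{B_{jb}\}$, each indexed by $[n]\times[m]$. Put $\mathcal A(i,a):=\{A_{i1},\dots,A_{ia}\}$ for $a<m$ and $\mathcal A(i,m):=\mathcal A$. Define $\mathcal B(j,b)$ in the same way.

**Corollary 1.** *In this two-block graph, the tables*
$$g\big(\mathcal A(i,a)\cup\mathcal B(j,b)\big)\big/g(\mathcal V)$$
*attained by distributions with $g(\mathcal V)>0$ are exactly the cumulative tables of $C_{qs}(n,m)$. Each is attained with $g(\mathcal A)=0$ and with any prescribed ratio $g(\mathcal V)/\sigma^2_\emptyset\in(0,1]$.*

Known facts about quantum correlations therefore transfer to variances. For some fixed $n$ and $m$, this set of tables is not closed [17]. For some fixed $n$ and $m$, membership of a table of real algebraic numbers in its closure is undecidable [3]. The next result identifies exactly when finitely many linear inequalities stop being enough.

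**Corollary 2.** *The variance region of a block graph is a polyhedral cone if and only if at most one block has more than one covariate. With blocks $\{A_1,A_2\}$ and $\{B_1,B_2\}$, every $p\in\mathcal M$ satisfies*

$$
\begin{aligned}
g(A_1,B_1)&+g(A_1,B_2)+g(A_2,B_1)-g(A_2,B_2)\\
&-g(A_1,B_1,B_2)-g(A_1,A_2,B_1)\ \le\ \frac{\sqrt2-1}{2}\,g(\mathcal V),
\end{aligned} \tag{3}
$$

*and the constant is best possible.*

Eq. (3) is Tsirelson's bound [20] for the Clauser–Horne expression [2].

## 4 Limits of Graph-Aware Selection

A *game* consists of a rational distribution $\lambda$ on $[n]^2$ and a set $L$ of losing tuples $(i,j,a,b)$, each with $\lambda(i,j)>0$. The winning probability of a table $q$ is
$$\omega(q):=1-\sum_{(i,j,a,b)\in L}\lambda(i,j)\,q(a,b\mid i,j).$$
We use MIP\* = RE in the following form.

**Proposition 1** (Ji et al. [8, Sections 1.2 and 12.2]). *There is an algorithm that maps each Turing machine $M$ to a game with the following properties. If $M$ halts on the empty input, then some $q\in C_{qs}(n,m)$ has $\omega(q)=1$ and is synchronous, meaning that $q(a,b\mid i,i)=0$ for all $i$ and all $a\ne b$. Otherwise $\omega(q)\le1/2$ for every $q\in C_{qs}(n,m)$.*

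The second case is proved in [8] for finite dimensions, and extends to $C_{qs}$ because finite-dimensional tables are dense in it [16].

An elimination algorithm, such as CS-SE in [11], keeps a confidence interval for each variance. Through the graph, these intervals also constrain arms that have never been sampled. One would like to compute the resulting bounds and discard such arms for free.

**Theorem 2.** *Consider inputs consisting of a block graph with three blocks, an arm $\mathcal Z^*$, and open intervals with rational endpoints for the variances of some other arms, including an interval of positive numbers for $\sigma^2_\emptyset$. Suppose that at least one $p\in\mathcal M$ satisfies all the intervals, and let*
$$\ell:=\inf\ \sigma^2_{\mathcal Z^*}/\sigma^2_\emptyset$$
*over all such $p$. For every fixed $\epsilon<1/2$, no algorithm computes $\ell$ to within $\epsilon$ on all these inputs. It is also undecidable whether $\ell<1/2$.*

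Since $0\le\ell\le1$, accuracy $1/2$ is achieved without reading the input. The last assertion says that one cannot decide whether $\mathcal Z^*$, at twice the cost of $\emptyset$, may still be the better of the two arms.

Undecidability persists when no intervals are given. Suppose that a fraction $\nu_{\mathcal Z}$ of the observations is assigned to each arm, and that the resulting independent estimates are pooled with inverse-variance weights. The asymptotic precision per observation is then $\mathrm{prec}(\nu):=\sum_{\mathcal Z}\nu_{\mathcal Z}/\sigma^2_{\mathcal Z}$.

**Theorem 3.** *The following problems are undecidable, where a block graph with two blocks is part of the input.*

*(a) Given distinct arms $\mathcal Z_0,\dots,\mathcal Z_{K+1}$ with positive rational costs $c_k$, does some $p\in\mathcal M$ satisfy*
$$c_0\sigma^2_{\mathcal Z_0}<c_1\sigma^2_{\mathcal Z_1}<\dots<c_{K+1}\sigma^2_{\mathcal Z_{K+1}}\,?$$

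*(b) Given rational probability vectors $\nu,\nu'$ on the arms, is $\mathrm{prec}(\nu)\ge\mathrm{prec}(\nu')$ for every $p\in\mathcal M$ with $\sigma^2_{\mathcal V}>0$?*

**Discussion.** The intervals, the ranking and a violation of (b) are open conditions on the variances. By the last part of Theorem 1, Theorems 2 and 3 are therefore unchanged if $\mathcal M$ is restricted to strictly positive distributions on finite state spaces of unbounded size.

Costs are essential in Theorem 3(a). With equal costs, list the arms from worst to best as $\mathcal Z_1,\mathcal Z_2,\dots$. This ranking is possible exactly when no arm is preceded by one of its supersets. Necessity is the monotonicity of $g$. For sufficiency, take $g(\mathcal Z)=\sum_k2^k\mathbb 1\{\emptyset\ne\mathcal Z_k\subseteq\mathcal Z\}$. Each term is a quantum gain with one-dimensional spaces, and $2^k\le g(\mathcal Z_k)<2^{k+1}$ whenever $\mathcal Z_k\ne\emptyset$.

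## 5 A Four-Covariate Example

Let $C$ be constant and let $X$ be an independent fair coin. With $G_1,G_2,G_1',G_2'$ independent standard normals, set

$$
A_1=G_1,\qquad A_2=\frac{G_1+G_2}{\sqrt2},\qquad B_{1},B_2=G_1'\cos\frac\pi8\pm G_2'\sin\frac\pi8,\qquad Y=\frac{G_1G_1'+G_2G_2'}{2\sqrt2}.
$$

Then $\sigma^2_\emptyset=g(\mathcal V)=1$, and every arm with three covariates has gain $1/2$. The arm $\{A_2,B_2\}$ has gain $\frac12\cos^2(3\pi/8)\approx0.073$. The other three arms $\{A_i,B_j\}$ have gain $\frac12\cos^2(\pi/8)\approx0.427$. Eq. (3) holds with equality.

Suppose that $\sigma^2_\emptyset$ and all gains in Eq. (3) are known, except that of $\{A_1,B_1\}$. Three lines of reasoning give three lower bounds on the variance of this arm.

| Reasoning | Lower bound | Status |
|---|---|---|
| Pairwise graphical criteria | 0.500 | valid but loose |
| Eq. (3) | 0.573 | valid and attained |
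| Eq. (3) with right side 0 | 0.780 | false |

The third line is the classical Bell inequality. It would hold if the gain split into fixed shares, each collected by the arms that contain a given set of covariates, as it does for mutually independent covariates.

Give $\emptyset$ cost 1. If $\{A_1,B_1\}$ costs 1.8, Eq. (3) eliminates it without sampling it, while the pairwise criteria do not. If it costs 1.5, it beats $\emptyset$, although the classical inequality says that it cannot.

## 6 Discussion

A single independence between two groups of covariates constrains the variances of adjustment formulas in the same way that quantum theory constrains a Bell experiment. Tools from that field can therefore be used for formula selection. For instance, the semidefinite relaxations of [12] give valid bounds on the tables in Corollary 1, and hence sound elimination rules. Theorem 2 shows that no computable rule is sharp on all block graphs, which supports the data-driven approach of [11].

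The phenomenon does not depend on confounding. The distributions used to prove the corollaries and Theorems 2 and 3 can be taken with constant $C$, so these results also hold for randomized trials.

Our characterization covers block graphs, in which arms differ only in their precision covariates. The variance region of a general DAG remains open. Theorems 2 and 3 need blocks and state spaces of unbounded size, and they do not prevent sharp bounds in small cases such as Section 5.

## A Delayed Proofs

### A.1 Proofs from Section 3

**Lemma 1.** *For each $p\in\mathcal M$ there are real square-integrable functions $f$ and $d$ of $(C,\mathcal V)$, with $P_\emptyset f=P_\emptyset d=0$, such that for every arm*
$$
\sigma^2_\emptyset-\sigma^2_{\mathcal Z}=\mathbb E[(P_{\mathcal Z}f)^2],\qquad
\underline\sigma^2_\emptyset-\underline\sigma^2_{\mathcal Z}=\mathbb E[(P_{\mathcal Z}f)^2]+\mathbb E[(P_{\mathcal Z}d)^2].
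$$

*Proof.* Put
$$
\xi:=\frac{X-e}{\sqrt{e(1-e)}},\qquad h:=\sqrt{e(1-e)}\Big(\frac{\mu_1}{e}+\frac{\mu_0}{1-e}\Big),\qquad f:=h-P_\emptyset h.
$$
Rearranging Eq. (1) gives
$$\phi_{\mathcal Z}=\frac{XY}{e}-\frac{(1-X)Y}{1-e}-\tau-\xi P_{\mathcal Z}h,$$
so $\phi_{\mathcal Z}=\phi_{\mathcal V}+\xi(f-P_{\mathcal Z}f)$. We have $\mathbb E[\phi_{\mathcal V}\mid X,C,\mathcal V]=\delta-\tau$, and $\xi$ has mean 0 and variance 1 given $(C,\mathcal V)$. The two summands are therefore orthogonal, and
$$\sigma^2_{\mathcal Z}=\sigma^2_{\mathcal V}+\mathbb E[f^2]-\mathbb E[(P_{\mathcal Z}f)^2].$$
This proves the first identity.

The model for $(C,\mathcal Z,X,Y)$ says that $X$ and the sets $\mathcal Z\cap\mathcal V_l$ are mutually independent given $C$. It is a DAG model. Its tangent space is thus the orthogonal sum of the score spaces of $C$, of $X$ given $C$, of each $\mathcal Z\cap\mathcal V_l$ given $C$, and of $Y$ given the rest. The efficient influence function is the projection of $\phi_{\mathcal Z}$ onto this space [14, 19].

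The first two terms of Eq. (1) already lie in the score space of $Y$. The remaining part $P_{\mathcal Z}\delta-\tau$ projects to
$$P_\emptyset\delta-\tau+\sum_l(P_{\mathcal Z\cap\mathcal V_l}\delta-P_\emptyset\delta).$$
Define $d:=\delta-P_\emptyset\delta-\sum_l(P_{\mathcal V_l}\delta-P_\emptyset\delta)$. Conditional independence gives $P_{\mathcal Z}P_{\mathcal V_l}=P_{\mathcal Z\cap\mathcal V_l}$, so the projection removes exactly $P_{\mathcal Z}d$. Hence $\underline\sigma^2_{\mathcal Z}=\sigma^2_{\mathcal Z}-\mathbb E[(P_{\mathcal Z}d)^2]$. Since $P_\emptyset d=0$, the second identity follows. □

*Proof of Theorem 1.*

**From distributions to quantum gains.** Assume statement 1 or 2. Clearly $v_{\mathcal V}\ge0$. By Lemma 1, $v_\emptyset-v_{\mathcal Z}=\mathbb E|P_{\mathcal Z}F|^2$, with $F=f$ or $F=f+\mathrm i\,d$ respectively.

Fix a value $c$ of $C$. Let $H_l$ be the $L^2$ space of the law of $\mathcal V_l$ given $C=c$, and let $E^{(l)}_S$ be conditional expectation given $S$. These are monotone families. For almost every $c$ the law of $\mathcal V$ is a product over the blocks. Then $F(c,\cdot)\in\bigotimes_lH_l$, and conditioning on $\mathcal Z$ is the operator $\bigotimes_lE^{(l)}_{\mathcal Z\cap\mathcal V_l}$. So
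$$g_c(\mathcal Z):=\mathbb E\big[|P_{\mathcal Z}F|^2\mid C=c\big]$$
is a quantum gain for almost every $c$.

An integrable random vector with values in a convex subset of a Euclidean space has its mean in that subset, whether or not the subset is closed. Hence $\mathbb E[g_C]$ is a quantum gain, which is statement 3.

**From quantum gains to distributions.** Assume statement 3, with $g(\mathcal Z)=v_\emptyset-v_{\mathcal Z}$ represented as in Eq. (2). Write $E_{\mathcal Z}$ for the tensor product of projections there.

Let $G_1,\dots,G_r$ be independent complex isonormal processes on $H_1,\dots,H_r$. That is, $G_l$ is a linear isometry that maps an orthonormal basis to independent, circularly symmetric standard complex Gaussians. Let $\Xi^l_S$ be the sequence of values of $G_l$ on an orthonormal basis of the range of $E^{(l)}_S$. The restrictions of $G_l$ to orthogonal subspaces are independent, so
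$$\mathbb E[G_l(h)\mid\Xi^l_S]=G_l(E^{(l)}_Sh).$$

For each nonempty $S\subseteq\mathcal V_l$, encode $\Xi^l_S$ as a point of $\mathbb R/\mathbb Z$ by a Borel injection. Split this point into $|S|$ shares, one for each member of $S$. All shares but one are fresh independent uniform variables, and the last is chosen to make the sum equal the encoded point. Given $G_l$, any proper subset of these shares is independent and uniform. Let each covariate be the list of its shares, and set $C:=(\Xi^1_\emptyset,\dots,\Xi^r_\emptyset)$. The pairs $(\Xi^l_\emptyset,\mathcal V_l)$ are independent across $l$, so the blocks are independent given $C$.

For $T\subseteq\mathcal V_l$, observing $(\Xi^l_\emptyset,T)$ is equivalent to observing $(\Xi^l_S)_{S\subseteq T}$ together with uniform variables that are independent of $G_l$. By monotonicity, each $\Xi^l_S$ with $S\subseteq T$ is almost surely a function of $\Xi^l_T$. Therefore
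$$\mathbb E[G_l(h)\mid\Xi^l_\emptyset,T]=G_l(E^{(l)}_Th).$$

The map $h_1\otimes\dots\otimes h_r\mapsto\prod_lG_l(h_l)$ extends to a linear isometry $J$ from $\bigotimes_lH_l$ into $L^2$. Independence across blocks gives $P_{\mathcal Z}J=JE_{\mathcal Z}$ on elementary tensors, and hence everywhere. Replacing $G_1$ by $\mathrm iG_1$ preserves its law and changes the sign of $(J\varphi)^2$. So $\mathbb E[(J\varphi)^2]=0$ and $\mathbb E[(\operatorname{Re}J\varphi)^2]=\|\varphi\|^2/2$ for every $\varphi$.

Let $X$ be an independent fair coin and $\zeta$ an independent random sign, and put
$$Y:=\frac{\operatorname{Re}J\psi}{\sqrt2}+\frac{\sqrt{v_{\mathcal V}}}{2}\,\zeta.$$
This distribution lies in $\mathcal M$. It has $\delta=0$, so $\underline\sigma^2=\sigma^2$. By Eq. (1),
$$
\sigma^2_{\mathcal Z}=4\,\mathbb E[(Y-P_{\mathcal Z}Y)^2]=v_{\mathcal V}+\|\psi-E_{\mathcal Z}\psi\|^2=v_{\mathcal V}+g(\mathcal V)-g(\mathcal Z)=v_{\mathcal Z}.
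$$
Statements 1 and 2 follow. If every $E^{(l)}_\emptyset$ is zero, then $C$ is constant.

**Finite state spaces.** In this construction, replace each $\Xi^l_\emptyset$ and each covariate by the cell containing it in a finite partition. Use refining partitions that generate the Borel sets. Replace $Y$ by finitely valued functions of $Y$ that converge to it in $L^2$. The pairs $(\Xi^l_\emptyset,\mathcal V_l)$ stay independent, so these laws lie in $\mathcal M$. By martingale convergence, the values $4\,\mathbb E[(Y-P_{\mathcal Z}Y)^2]$ converge to $v_{\mathcal Z}$.

Finally, mix the law of each pair, and the conditional law of $Y$ given $(C,\mathcal V)$, with a small multiple of the uniform law. The result is strictly positive and lies in $\mathcal M$. On a finite space, the expected conditional variance is continuous in the joint law. Throughout, $X$ remains an independent fair coin, so $\underline\sigma^2=\sigma^2$. □

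*Proof of Corollary 1.* Given monotone families $(E_S)$ on $\mathcal A$ and $(F_T)$ on $\mathcal B$, define

$$
E^i_1:=E_{\mathcal A(i,1)},\qquad E^i_a:=E_{\mathcal A(i,a)}-E_{\mathcal A(i,a-1)}\quad(a\ge2), \tag{4}
$$

and define $F^j_b$ in the same way. These are projections summing to $I$. With the state $\psi/\|\psi\|$, their cumulative table is the normalized gain. Theorem 1 gives one inclusion.

Conversely, take a representation of $q\in C_{qs}(n,m)$. Call $\mathcal A_i:=\{A_{i1},\dots,A_{im}\}$ a *row*. For $S\subseteq\mathcal A_i$, let $[S]\subseteq[m]$ be the set of second indices of its members. Define

$$
E_S:=\sum_{a\in[S]}E^i_a\ \text{ if }S\subseteq\mathcal A_i,\qquad E_S:=I\ \text{ if }S\text{ meets two rows}, \tag{5}
$$

and define the rows $\mathcal B_j$ and the projections $F_T$ in the same way. These are monotone families with $E_\emptyset=F_\emptyset=0$. Their gain reproduces $\bar q$ and vanishes at $\mathcal A$. Apply Theorem 1, choosing $v_{\mathcal V}\ge0$ to obtain the prescribed ratio. □

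*Proof of Corollary 2.* By Theorem 1, the region is linearly isomorphic to the product of $[0,\infty)$ with the cone of quantum gains.

Suppose that $\mathcal V_2,\dots,\mathcal V_r$ are singletons. For $l\ge2$, split $H_l$ into the range and the kernel of $E^{(l)}_\emptyset$. This decomposes $\psi$ into orthogonal pieces $\psi_R$, where $R\subseteq\mathcal V\setminus\mathcal V_1$ records the blocks for which the kernel is chosen. Then
$$g(\mathcal Z)=\sum_R\mathbb 1\{R\subseteq\mathcal Z\}\,\big\|(E^{(1)}_{\mathcal Z\cap\mathcal V_1}\otimes I)\psi_R\big\|^2.$$
Each squared norm is a nonnegative increasing function of $\mathcal Z\cap\mathcal V_1$. By its level sets, it is a nonnegative combination of increasing $\{0,1\}$-valued functions. So $g$ is a nonnegative combination of the finitely many functions (2) with one-dimensional spaces and $\|\psi\|=1$. Those with positive weight vanish at $\emptyset$, because $g$ does. The cone is therefore finitely generated.

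Suppose instead that $A_1,A_2\in\mathcal V_1$ and $B_1,B_2\in\mathcal V_2$, and consider the slice $g(\mathcal V)=1$. Put $U_i:=2E^{(1)}_{\{A_i\}}-I$ and $W_j:=2E^{(2)}_{\{B_j\}}-I$, acting on their own tensor factors. Following [21], let
$$x:=\langle\psi,(U_1W_1-U_2W_2)\psi\rangle,\qquad y:=\langle\psi,(U_1W_2+U_2W_1)\psi\rangle.$$
Both are linear functions of $g$. For $c=\cos\theta$ and $s=\sin\theta$, the Cauchy–Schwarz inequality gives
$$cx+sy\le\|(cW_1+sW_2)\psi\|+\|(sW_1-cW_2)\psi\|\le2,$$
since the squares of the two norms sum to 2. Thus $x^2+y^2\le4$.

Every point of the boundary circle is attained. Take $H_1=H_2=\mathbb C^2$ and $\psi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. Reflections in the real lines at angles $\alpha/2$ and $\beta/2$ have correlation $\cos(\alpha-\beta)$. The choices $\alpha=0,\pi/2$ for $U_1,U_2$ and $\beta=\theta,\theta-\pi/2$ for $W_1,W_2$ give $(x,y)=(2c,2s)$. Complete the families by assigning $0$ to the empty set and $I$ to all remaining sets, with one-dimensional spaces for any other blocks.

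A slice of the cone thus has a disc as a linear image, so the cone is not polyhedral. For two blocks of size two, $x+y$ equals 2 plus four times the left side of Eq. (3). Taking $\theta=\pi/4$ gives the inequality and its sharpness. □

### A.2 Proofs from Section 4

Fix a Turing machine $M$ and its game from Proposition 1.

*Proof of Theorem 2.* We may assume that $\epsilon$ is rational and that $1/4\le\epsilon<1/2$. Compute a rational $\eta\in(0,1)$ with
$$1-\frac{1000m^2\eta}{1-\eta}>2\epsilon.$$
Use the blocks $\mathcal A$, $\mathcal B$ and a singleton $\{D\}$, and let $\mathcal Z^*:=\mathcal A\cup\mathcal B$. Extend the notation of Eq. (5) by $[\mathcal A]=[\mathcal B]=[m]$.

Compute a finite set of rational probability vectors on $[m]$ such that every probability vector is at total variation distance less than $\eta$ from one of them. Each tuple $\pi=(\pi_1,\dots,\pi_n)$ from this set defines one input. Its intervals have radius $\eta$ and the following centers:

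- $1$ for the arm $\emptyset$;
- $1-\pi_i([S]\cap[T])$ for the arm $S\cup T\cup\{D\}$, for each $i$, each $S\subseteq\mathcal A_i$ or $S=\mathcal A$, and each $T\subseteq\mathcal B_i$ or $T=\mathcal B$;
- $1$ for the arm $\{A_{ia},B_{jb}\}$, for each $(i,j,a,b)\in L$.

An arm listed for several values of $i$ receives the same center each time.

**Every input is consistent.** Give the first two blocks the space with basis $(e_z)_{z\in[m]^n}$. Let $E^i_a=F^i_a$ project onto the span of $\{e_z:z_i=a\}$, and put
$$\psi=\sum_z\Big(\prod_i\pi_i(z_i)\Big)^{1/2}e_z\otimes e_z.$$
Use the families of Eq. (5). Give $\{D\}$ the space $\mathbb C$, with the zero projection at the empty set. Arms without $D$ then have gain 0, and the listed arms with $D$ have gain $\pi_i([S]\cap[T])$. By Theorem 1 with $v_{\mathcal V}=0$, some distribution attains all the centers.

**If $M$ halts, some input has $\ell=0$.** Take the synchronous table $q$ with $\omega(q)=1$. Realize it on $\mathcal A$ and $\mathcal B$ through Eq. (5) and Theorem 1, with variance 1 for $\emptyset$ and variance 0 for $\mathcal A\cup\mathcal B$. Let $D$ be constant.

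The arms indexed by $L$ have gain $q(a,b\mid i,j)=0$. By synchronicity, the listed arms with $D$ have gain $\pi_i^*([S]\cap[T])$, where $\pi^*_i(a):=q(a,a\mid i,i)$. For a tuple $\pi$ within $\eta$ of $\pi^*$, this distribution satisfies all the intervals and has $\sigma^2_{\mathcal Z^*}=0$.

**If $M$ does not halt, every input has $\ell>2\epsilon$.** Let $p$ satisfy the intervals. Each listed gain is within $2\eta$ of its value at the centers. Represent $g$ as in Eq. (2), with families $(E_S)$ and $(F_T)$ on the first two blocks. Let $\Pi$ be the projection of the third block at the empty set. We regard all operators as acting on the full tensor product, so those from different blocks commute. Define $E^i_a$ and $F^j_b$ by Eq. (4), and put $\tilde E^i_a:=E_{\{A_{ia}\}}$ and $\tilde F^j_b:=F_{\{B_{jb}\}}$.

For $Q\in\{E^i_a,\tilde E^i_a\}$ and $R\in\{F^i_a,\tilde F^i_a\}$,
$$\|(Q-R)\psi\|^2=\langle\psi,Q\psi\rangle+\langle\psi,R\psi\rangle-2\langle\psi,QR\psi\rangle.$$
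The right side is a linear combination of gains of listed arms containing $D$. Its coefficients have absolute sum at most $2+2+8=12$. At the centers, each of the three inner products equals $\pi_i(a)$ and the combination vanishes. Hence $\|(Q-R)\psi\|\le\sqrt{24\eta}\le5\sqrt\eta$. The triangle inequality gives
$$\|(E^i_a-\tilde E^i_a)\psi\|\le10\sqrt\eta,\qquad\|(F^j_b-\tilde F^j_b)\psi\|\le10\sqrt\eta.$$

For $(i,j,a,b)\in L$ we have $\|\tilde E^i_a\tilde F^j_b\Pi\psi\|^2=g(A_{ia},B_{jb})\le2\eta$. Also,
$$
E^i_aF^j_b\Pi\psi=\tilde E^i_a\tilde F^j_b\Pi\psi+F^j_b\Pi(E^i_a-\tilde E^i_a)\psi+\tilde E^i_a\Pi(F^j_b-\tilde F^j_b)\psi.
$$
It follows that $\|E^i_aF^j_b\Pi\psi\|^2\le(22\sqrt\eta)^2\le500\eta$.

Let $w:=g(\mathcal Z^*)=\|\Pi\psi\|^2$. If $w>0$, merge the third tensor factor with the second. The state $\Pi\psi/\sqrt w$ and the projections $E^i_a,F^j_b$ then define a table $q\in C_{qs}(n,m)$, and
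$$\frac12\le1-\omega(q)\le\frac{500m^2\eta}{w}.$$
So $w\le1000m^2\eta$ in all cases. Since $\sigma^2_\emptyset>1-\eta$ and $\sigma^2_{\mathcal Z^*}=\sigma^2_\emptyset-w$, we obtain
$$\ell\ge1-\frac{1000m^2\eta}{1-\eta}>2\epsilon.$$

An algorithm with accuracy $\epsilon$ would therefore return a value at most $\epsilon$ on one of these finitely many inputs if and only if $M$ halts. Likewise, one of the inputs has $\ell<1/2$ if and only if $M$ halts. □

*Proof of Theorem 3.* Use the blocks $\mathcal A$ and $\mathcal B$. List the distinct arms $\mathcal A(i,a)\cup\mathcal B(j,b)$ as $\mathcal Z_1,\dots,\mathcal Z_K$, with $\mathcal Z_K=\mathcal V$. Put $\mathcal Z_0:=\emptyset$ and $\mathcal Z_{K+1}:=\mathcal A$, and write $\sigma_k^2:=\sigma^2_{\mathcal Z_k}$.

Entries of a cumulative table that belong to the same arm agree, so we may write them as $\bar q_1,\dots,\bar q_K$, with $\bar q_K=1$. The entries of $q$ are double differences of those of $\bar q$. We can therefore compute rationals $\beta_k$ such that $\omega(q)=\sum_{k=1}^K\beta_k\bar q_k$ on $C_{qs}(n,m)$.

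**(a)** When $\sigma_0^2>0$, put $u_k:=g(\mathcal Z_k)/\sigma^2_0$. Define
$$\Lambda(u):=\sum_{k=1}^K\beta_ku_k-\frac{u_K}2,\qquad\Gamma:=1+\sum_k|\beta_k|.$$
If $u_K=0$, then $u=0$. Otherwise Corollary 1 gives $\Lambda(u)=u_K(\omega(q)-1/2)$ for some $q\in C_{qs}(n,m)$. If $M$ does not halt, then $\Lambda(u)\le0$ for every distribution. If $M$ halts, some distribution has $u_K=1/2$, $u_{K+1}=0$ and $\Lambda(u)=1/4$.

Compute a rational $\kappa\in(0,1]$ with $(1+\kappa)^{K+1}-1\le1/(10\Gamma)$. Consider the finitely many $\hat u\in[0,1/2]^K$ whose coordinates are multiples of $\kappa/5$ and which satisfy $\Lambda(\hat u)\ge3/20$. For each, set $\hat u_0=\hat u_{K+1}=0$ and
$$c_k:=\frac{(1+\kappa)^k}{1-\hat u_k}.$$
With $y_k:=(1-u_k)/(1-\hat u_k)$, we have $c_k\sigma_k^2=\sigma_0^2(1+\kappa)^ky_k$. We claim that one of these cost vectors makes the ranking possible if and only if $M$ halts.

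Suppose that the ranking holds. Then $\sigma_0^2\ge\sigma^2_{K+1}>0$, $y_0=1$ and $y_{K+1}\le1$. Hence, for $1\le k\le K$,
$$(1+\kappa)^{-k}<y_k<(1+\kappa)^{K+1-k}.$$
This gives $|u_k-\hat u_k|\le|y_k-1|\le1/(10\Gamma)$. So $\Lambda(u)\ge3/20-1/10>0$, and $M$ halts.

Suppose that $M$ halts. Take the distribution with $\Lambda(u)=1/4$ described above, and round $u$ down to the grid to obtain $\hat u$. Since $\kappa\le1/(10\Gamma)$, we have $\Lambda(\hat u)\ge1/4-1/10=3/20$. Every $y_k$ lies in $[1-2\kappa/5,1]$. Each ratio $c_{k+1}\sigma^2_{k+1}/(c_k\sigma_k^2)$ is thus at least $(1+\kappa)(1-2\kappa/5)>1$, and the ranking holds.

**(b)** Put $\gamma_k:=\frac34\mathbb 1\{k=K\}-\beta_k$ for $1\le k\le K$, and $\gamma_0:=-\sum_{k\ge1}\gamma_k$. Then
$$\sum_{k=1}^K\gamma_k\bar q_k=\frac34-\omega(q).$$
The vector $\gamma$ is nonzero, since $\sup_q\omega(q)\ne3/4$. Its positive and negative parts have equal mass. Let $\nu$ and $\nu'$ be these parts, normalized to probability vectors. The sign of $\mathrm{prec}(\nu)-\mathrm{prec}(\nu')$ is that of $\sum_{k=0}^K\gamma_k/\sigma_k^2$.

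Take $p$ with $\sigma^2_{\mathcal V}>0$, and put $\rho:=g(\mathcal V)/\sigma_0^2\in[0,1)$. By Corollary 1, $\sigma_k^2=\sigma_0^2(1-\rho\bar q_k)$ for $1\le k\le K$ and some $q\in C_{qs}(n,m)$. If $\rho=0$, any $q$ will do.

Let $q^{(t)}$ be the table obtained by measuring $t$ independent copies of the state, with each party reporting the largest of its answers. It lies in $C_{qs}(n,m)$, and its cumulative table has entries $(\bar q_k)^t$. Expanding each reciprocal as a geometric series and using $\sum_{k=0}^K\gamma_k=0$ gives
$$
\sum_{k=0}^K\frac{\gamma_k}{\sigma_k^2}=\frac1{\sigma_0^2}\sum_{t\ge1}\rho^t\Big(\frac34-\omega\big(q^{(t)}\big)\Big).
$$
If $M$ does not halt, every term is nonnegative. If $M$ halts, Corollary 1 provides distributions with $\omega(q)=1$ and arbitrarily small $\rho>0$. For these the series equals $-\rho/4+O(\rho^2)$, which is negative for small $\rho$. So $\nu$ is always at least as precise as $\nu'$ if and only if $M$ does not halt. □
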